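# A Dimension-Free Stochastic Gradient Method for the Semi-Discrete JKO Step

Claude

*Autonomous unpublished manuscript*

## Abstract

A Jordan-Kinderlehrer-Otto (JKO) step for the Fokker-Planck equation, started from $n$ points of $\mathbb R^d$, reduces to a convex problem on Kantorovich potentials. The known guarantees for its stochastic solvers depend on the dimension, the time step and the position of the points. We remove these three dependencies. Our scheme uses no projection, costs $O(nd)$ expected operations per iteration, and reaches an expected dual error $\varepsilon$ in $O(n\ln n+n/\varepsilon)$ iterations, with a universal constant. When $\varepsilon\ln n$ is small, its cost is optimal up to a constant among methods that access general transport kernels by sampling and evaluation. A second scheme gives every Laguerre cell its correct mass up to a factor $1\pm\varepsilon$, using $n/\varepsilon^2$ samples up to logarithmic factors. The separation of the points enters only through these logarithms. The barycentres of the cells are then accurate to order $\varepsilon$ in quadratic mean, in every dimension.

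## Introduction

A continuous normalising flow carries a data distribution to the standard Gaussian $\gamma$. One way to build it [21] is to follow the Fokker-Planck equation, which is the Wasserstein gradient flow of

$$E(\rho)=\int_{\mathbb R^d}\frac{|y|^2}{2}\,\mathrm d\rho(y)+\int_{\mathbb R^d}\rho\ln\rho .$$

The JKO scheme [12] discretises this flow in time. Starting from a cloud $\mu=\frac1n\sum_{i=1}^n\delta_{x_i}$, one step of length $\tau>0$ solves

$$\min_{\rho\in\mathcal P_2(\mathbb R^d)}\ E(\rho)+\frac1{2\tau}W_2^2(\mu,\rho).\tag{0.1}$$

The solution comes with a partition of $\mathbb R^d$ into $n$ Laguerre cells of mass $1/n$. Their barycentres are used to move the points [11, 14].

Giton [11] writes the dual of (0.1) as an expectation under $\gamma$ and applies projected stochastic gradient descent. The main theorem of that report (Theorem 3.3, proved through Theorem 3.4) gives convergence, with a dual error of order $\ln k/\sqrt k$ after $k$ iterations. The constant is not explicit, and the importance weights involved have a second moment exponential in $d$. The report also observes that the computation breaks down on large clouds, because some cells stay empty.

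The closest later work is by Gallouët, Giton and Kobeissi [6]. They localise the optimal potential, analyse projected stochastic gradient descent, and iterate the steps. Assuming that the points are at mutual distances at least $Cn^{-1/d}$, they approximate one step to order $n^{-1/(2d)}$ in $W_2$, with a budget of order $n^{3+7/(2d)}$ iterations. These orders hold up to logarithms, powers of $1/\tau$, and constants depending on the dimension and on the radius of the cloud.

Neighbouring problems have also been studied. Stochastic gradients for balanced semi-discrete transport go back to [10]. In that setting, [9] proves a rate $1/k$ whose constant involves the Hessian at the optimum. The $\chi^2$ error on the cell masses is bounded in [16] at the rate $1/\sqrt k$, with a constant that grows as a power of the inverse separation. For entropic unbalanced transport, [8] obtains a rate $n/k$ divided by the regularisation parameter. Finally, the dual of (0.1) has the form of the Eisenberg-Gale dual of a Fisher market. The rate $\ln k/k$ proved for such markets in [7] has a constant of order $n^2$ times the second moment of the importance weights.

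We take a different route: we sample exactly from the current approximation of the solution of (0.1). This has the same order of cost as locating one point in the Laguerre diagram (Section 2), and it leads to three results.

- The dual error decreases as $n/k$, with a universal constant (Theorem 3.1). An optimisation error of order $n^{-1/(2d)}$ in $W_2$ then takes $n^{1+2/d}$ iterations, up to logarithms, for every $\tau$ and without any lower bound on the separation.
- All the cell masses are obtained with relative error $\varepsilon$ from about $n/\varepsilon^2$ samples, and this controls the barycentres (Theorem 4.1).
- The cost of the first scheme is optimal in the oracle model in which we analyse it (Theorem 5.1).

## 1 Writing a JKO step as a maximum of densities

Throughout, $n\ge2$ and $(e_i)$ is the canonical basis of $\mathbb R^n$. For $v\in\mathbb R^n$ we write

$$\langle v\rangle=\frac1n\sum_iv_i,\qquad \operatorname{Var}(v)=\langle v^2\rangle-\langle v\rangle^2,\qquad \operatorname{osc}(v)=\max_iv_i-\min_iv_i .$$

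Functions act on vectors coordinatewise, and real numbers are identified with constant vectors.

The dual of (0.1), which is problem (3.4) of [11], is the maximisation over $\phi\in\mathbb R^n$ of

$$A(\phi)=-\ln\int_{\mathbb R^d}\max_i\exp\Big(\frac{\phi_i}{\tau}-\frac{|x_i-y|^2}{2\tau}-\frac{|y|^2}2\Big)\mathrm dy+\frac{\langle\phi\rangle}{\tau}.$$

As in [6], we complete the square:

$$\exp\Big(-\frac{|x_i-y|^2}{2\tau}-\frac{|y|^2}2\Big)=\kappa_i\,p_i(y),\qquad \kappa_i=(2\pi\sigma^2)^{d/2}e^{-\frac{|x_i|^2}{2(1+\tau)}},\qquad\sigma^2=\frac{\tau}{1+\tau},\tag{1.1}$$

where $p_i$ is the density of $\pi_i=\mathcal N\big(\frac{x_i}{1+\tau},\sigma^2I_d\big)$. Set $\theta_i=\phi_i/\tau+\ln\kappa_i$ and

$$f_\theta=\max_ie^{\theta_i}p_i,\qquad Z(\theta)=\int f_\theta,\qquad\rho_\theta=\frac{f_\theta}{Z(\theta)},\qquad F(\theta)=\ln Z(\theta)-\langle\theta\rangle .\tag{1.2}$$

Then $A(\phi)=-F(\theta)-\langle\ln\kappa\rangle$, so our task is to minimise $F$.

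The *Laguerre cell* $L_i(\theta)$ is the set of points at which $i$ is the smallest index attaining the maximum in $f_\theta$. Its mass is $m_i(\theta)=\rho_\theta(L_i(\theta))$. Adding a constant to $\theta$ changes none of $F$, $\rho_\theta$, $L_i$ and $m$.

These definitions make sense for **arbitrary probability densities** $p_1,\dots,p_n$ on a $\sigma$-finite measure space. This covers other costs and other confining potentials, and we work in this generality unless stated otherwise. The *Gaussian case* means (1.1) with distinct points $x_i$.

We will often use two inequalities:

$$Z(\theta)\ge\max_ie^{\theta_i},\tag{1.3}$$

$$Z(\theta')\ge\sum_i\int_{L_i(\theta)}e^{\theta'_i}p_i=Z(\theta)\sum_im_i(\theta)\,e^{\theta_i'-\theta_i}.\tag{1.4}$$

By Jensen's inequality, (1.4) shows that $m(\theta)-1/n$ is a subgradient of $F$ at $\theta$. In particular, $F$ is convex.

**Lemma 1.1.** *The function $F$ has a minimiser $\theta^\star$, unique up to an additive constant, and $\operatorname{osc}(\theta^\star)\le\ln n$. For every $\theta$,*

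$$\frac{Z(\theta)}{Z(\theta^\star)}\ge\big\langle e^{\theta-\theta^\star}\big\rangle.\tag{1.5}$$

The bound on the oscillation is known, see [7] and [6, Lemma 2.6]. The proof below allows ties between the densities.

*Proof.* By (1.3), $F(\theta)\ge\max_i\theta_i-\langle\theta\rangle$. Hence $F$ is coercive on $\{\langle\theta\rangle=0\}$ and has a minimiser $\theta^\star$.

Let $\delta=\theta-\theta^\star$ and $\theta^t=\theta^\star+\ln(1-t+te^\delta)$ for $t\in(0,1]$. We have $f_{\theta^t}\le(1-t)f_{\theta^\star}+tf_\theta$, so the inequality $F(\theta^t)\ge F(\theta^\star)$ gives

$$\ln\Big(1-t+t\frac{Z(\theta)}{Z(\theta^\star)}\Big)\ge\big\langle\ln(1-t+te^\delta)\big\rangle .$$

Dividing by $t$ and letting $t\to0$ proves (1.5). Equivalently, the *dual error* $G$ satisfies

$$G(\theta):=F(\theta)-F(\theta^\star)\ge\ln\langle e^\delta\rangle-\langle\delta\rangle .\tag{1.6}$$

The right-hand side is positive unless $\delta$ is constant, which gives uniqueness.

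Finally, normalise $Z(\theta^\star)=1$, so that $\theta^\star\le0$ by (1.3). In (1.5), take $\theta_i=0$ and let the other coordinates tend to $-\infty$. We obtain $1\ge e^{-\theta_i^\star}/n$, that is, $\theta^\star_i\ge-\ln n$. □

In the Gaussian case ties occur on a null set. Thus $F$ is differentiable, $\nabla F=m-1/n$ and $m(\theta^\star)=1/n$. The measure $\rho^\star=\rho_{\theta^\star}$ is then the solution of (0.1), as in [6, Proposition 2.5]. Indeed,

$$\frac{|x_i-y|^2}{2\tau}+\frac{|y|^2}2\ge\theta_i^\star-\ln\kappa_i-\ln Z(\theta^\star)-\ln\rho^\star(y),$$

with equality on $L_i(\theta^\star)$. Integrating against a transport plan shows that the objective in (0.1) is at least $\mathrm{KL}(\rho\,|\,\rho^\star)+\max A$, with equality at $\rho=\rho^\star$.

## 2 Sampling the gradient of the dual functional

In [6, 11], the logarithm is removed from $F$ in order to obtain an expectation. We keep it. If $Y\sim\rho_\theta$ and $I$ is the index of the cell containing $Y$, then $e_I-1/n$ is a bounded and unbiased estimate of the subgradient $m(\theta)-1/n$.

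The difficulty is to draw $Y$ cheaply. Plain rejection from a mixture of the $p_i$ can take $n$ trials, each of which evaluates $n$ densities. We save a factor $n$ by applying the coverage method of Karp, Luby and Madras [13], designed for unions of sets, to the regions under the graphs of the functions $e^{\theta_i}p_i$.

Let $w_i=e^{\theta_i}$ and $S=\sum_iw_i$. A *trial* has three stages.

1. Draw $i$ with probability $w_i/S$, then $Y\sim p_i$, then $H$ uniformly in $(0,w_ip_i(Y))$.
2. Draw independent uniform indices $j\in\{1,\dots,n\}$ until one satisfies $w_jp_j(Y)>H$.
3. Declare a success if this last index is $i$.

The *sampler* repeats independent trials until the first success. It returns the corresponding point $Y$ and the index $I$ of its cell.

**Proposition 2.1.** *For every $\theta$, the output satisfies $Y\sim\rho_\theta$ and $I\sim m(\theta)$. On average, the sampler makes at most $n$ draws from the densities $p_i$ and at most $3n$ evaluations of them. In the Gaussian case, its expected cost is $O(nd)$ operations.*

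*Proof.* In one trial, $(i,Y,H)$ has density $S^{-1}\mathbf 1\{0<h<w_ip_i(y)\}$. Let $N(y,h)$ be the number of indices $j$ such that $w_jp_j(y)>h$.

Given $(i,Y,H)$, stage 2 takes $n/N(Y,H)$ evaluations on average. It ends on an index which is uniform among these $N(Y,H)$ indices, one of which is $i$. Summing over $i$, the law of $(Y,H)$ restricted to the event of success has density

$$S^{-1}\mathbf 1\{0<h<f_\theta(y)\}.$$

A trial therefore succeeds with probability $Z(\theta)/S$, and given success $Y\sim\rho_\theta$. The mean length of stage 2 is

$$\iint_{0<h<f_\theta(y)}\frac{N(y,h)}{S}\,\frac n{N(y,h)}\,\mathrm dh\,\mathrm dy=\frac{nZ(\theta)}S .$$

The mean number of trials is $S/Z(\theta)$, which is at most $n$ by (1.3). By Wald's identity, all the stages 2 together take $n$ evaluations on average. Each stage 1 takes one draw and one evaluation, and finding $I$ takes $n$ evaluations.

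The index $i$ of stage 1 can be drawn by accepting a uniform index with probability $w_i/\max_jw_j$. Over all trials, this takes $n\max_jw_j/Z(\theta)\le n$ attempts on average. In the Gaussian case, a draw or an evaluation costs $O(d)$ operations. □

## 3 Converging to the optimal potential

Let $k_0=\lceil2n\ln n\rceil$ and $\theta^0=0$. For $k\ge0$, set

$$\begin{cases}t_k=4n+\max(k-k_0,0),\\ \eta_k=2n/t_k,\\ I_k\sim m(\theta^k),\ \text{drawn by the sampler},\\ \theta^{k+1}=\theta^k+\ln(1-\eta_k)\,e_{I_k}.\end{cases}\tag{3.1}$$

Up to additive constants, this is stochastic gradient descent on $F$ with steps $-\ln(1-\eta_k)$. The update is that of the Wang-Landau algorithm [19], whose convergence and gradient interpretation are studied in [3, 5]. In those works the partition is fixed, whereas here it moves with $\theta$.

**Theorem 3.1.** *Let $p_1,\dots,p_n$ be arbitrary probability densities. The centred iterates $\theta^k-\langle\theta^k\rangle$ of (3.1) converge almost surely to $\theta^\star-\langle\theta^\star\rangle$, and for all $k\ge k_0$,*

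$$\mathbb E\big[\operatorname{Var}(\theta^k-\theta^\star)\big]\le\frac{8n}{k-k_0+4n}.\tag{3.2}$$

*For all $K\ge1$, the average $\bar\theta^K=\frac1K\sum_{k=k_0+K}^{k_0+2K-1}\theta^k$ satisfies*

$$\mathbb E\big[F(\bar\theta^K)-F(\theta^\star)\big]\le\frac{14\,n}{K}.\tag{3.3}$$

The function $F$ grows only linearly at infinity and need not be smooth. We therefore replace the usual squared distance to the minimiser by

$$U(\theta)=\langle e^{\delta}\rangle\langle e^{-\delta}\rangle=\frac1{n^2}\sum_{i,j}\cosh(\delta_i-\delta_j)\ge1+\operatorname{Var}(\delta),\qquad\delta=\theta-\theta^\star.\tag{3.4}$$

Its decrease is measured by

$$\Gamma(\theta)=\frac{Z(\theta)}{Z(\theta^\star)}\langle e^{-\delta}\rangle-1 .$$

Inequality (1.5) and Jensen's inequality give, respectively,

$$\Gamma\ge U-1\qquad\text{and}\qquad\Gamma\ge e^G-1\ge G.\tag{3.5}$$

**Lemma 3.2.** *Let $\theta\in\mathbb R^n$, $0<\eta\le\frac12$, $I\sim m(\theta)$ and $\theta^+=\theta+\ln(1-\eta)e_I$. Then*

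$$\mathbb E\,U(\theta^+)\le U(\theta)-\frac\eta n\,\Gamma(\theta)+\frac{2\eta^2}n .$$

*Proof.* Write $P=\langle e^\delta\rangle$, $Q=\langle e^{-\delta}\rangle$ and $\zeta=Z(\theta)/Z(\theta^\star)$. Only one coordinate changes, so

$$U(\theta^+)=\Big(P-\frac\eta ne^{\delta_I}\Big)\Big(Q+\frac{\eta}{n(1-\eta)}e^{-\delta_I}\Big)\le PQ-\frac\eta nQe^{\delta_I}+\frac{\eta}{n(1-\eta)}Pe^{-\delta_I}.$$

Inequality (1.4) with $\theta'=\theta^\star$ reads $\mathbb E\,e^{-\delta_I}\le1/\zeta$. By Jensen's inequality, it follows that $\mathbb E\,e^{\delta_I}\ge\zeta$. Moreover, $P\le\zeta$ by (1.5). Hence

$$\mathbb E\,U(\theta^+)\le U(\theta)-\frac\eta n\zeta Q+\frac{\eta}{n(1-\eta)}=U(\theta)-\frac\eta n\Gamma(\theta)+\frac{\eta^2}{n(1-\eta)},$$

and $1-\eta\ge\frac12$. □

*Proof of Theorem 3.1.* Let $u_k=\mathbb E\,U(\theta^k)-1$ and $g_k=\mathbb E\,\Gamma(\theta^k)$. Both are finite, since $\theta^k$ takes finitely many values, and $g_k\ge u_k\ge0$.

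*Step 1: the first $k_0$ iterations.* Lemma 1.1 gives $U(0)\le e^{\operatorname{osc}(\theta^\star)}\le n$. For $k<k_0$ we have $\eta_k=\frac12$, so Lemma 3.2 gives

$$u_{k+1}-1\le\Big(1-\frac1{2n}\Big)(u_k-1).$$

Therefore $u_{k_0}\le1+ne^{-k_0/(2n)}\le2=8n/t_{k_0}$.

*Step 2: the last iterate.* For $k\ge k_0$, Lemma 3.2 gives

$$u_{k+1}\le u_k-\frac2{t_k}g_k+\frac{8n}{t_k^2}.\tag{3.6}$$

If $u_k\le8n/t_k$, then $g_k\ge u_k$ yields $u_{k+1}\le8n(t_k-1)/t_k^2\le8n/t_{k+1}$. By induction and (3.4), we obtain (3.2).

By Lemma 3.2, the process $U(\theta^k)-1+\frac2n\sum_{j\ge k}\eta_j^2$ is a non-negative supermartingale. Its expectation tends to zero, so it converges almost surely to zero. By (3.4), so does $\operatorname{Var}(\theta^k-\theta^\star)$.

*Step 3: the averaged iterate.* Multiplying (3.6) by $t_k$ and using $2g_k\ge g_k+u_k$, we get

$$g_k\le(t_k-1)u_k-(t_{k+1}-1)u_{k+1}+\frac{8n}{t_k}.$$

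We sum over $k_0+K\le k<k_0+2K$. The first two terms telescope, and Step 2 gives

$$\sum_kg_k\le8n+8n\ln\frac{4n+2K-1}{4n+K-1}\le8n(1+\ln2)\le14n .$$

Since $G$ is convex and $G\le\Gamma$, this proves (3.3). □

The dual error also controls the measure computed by the scheme.

**Corollary 3.3.** *In the Gaussian case, let $D=\max_i|x_i|+\sqrt d+\sqrt{2\ln n+3}$. Then*

$$\mathbb E\,\mathrm{KL}(\rho^\star\,|\,\rho_{\bar\theta^K})\le\frac{14n}K,\qquad\mathbb E\,W_2^2(\rho^\star,\rho_{\bar\theta^K})\le15D^2\sqrt{\frac nK}.$$

*Proof.* Fix $\theta$ and let $\delta=\theta-\theta^\star$. On $L_i(\theta^\star)$ we have $f_\theta\ge e^{\delta_i}f_{\theta^\star}$, and this cell has $\rho^\star$-mass $1/n$. Thus

$$\mathrm{KL}(\rho^\star\,|\,\rho_\theta)\le\ln\frac{Z(\theta)}{Z(\theta^\star)}-\langle\delta\rangle=G(\theta).$$

By (1.3), $\rho_\theta\le\sum_ip_i$. Let $Y\sim\rho_\theta$ and $\xi=(|Y|-\max_i|x_i|-\sqrt d)_+$. Since $\sigma\le1$, Gaussian concentration gives $\mathbb P(\xi>t)\le ne^{-t^2/2}$. So $\xi^2/2-\ln n$ is stochastically dominated by a standard exponential variable. It follows that $(\mathbb E\,\xi^4)^{1/2}\le2\ln n+3$, and hence $\mathbb E|Y|^4\le D^4$.

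We now couple $\rho^\star$ and $\rho_\theta$ by leaving their common part in place. With the Cauchy-Schwarz inequality, this gives

$$W_2^2(\rho^\star,\rho_\theta)\le2\int|y|^2|\rho^\star-\rho_\theta|\le4D^2\Big(\int\big(\sqrt{\rho^\star}-\sqrt{\rho_\theta}\big)^2\Big)^{1/2}\le4D^2\,\mathrm{KL}(\rho^\star\,|\,\rho_\theta)^{1/2}.$$

Both claims follow from (3.3) and Jensen's inequality. □

In particular, $K=\lceil D^4n^{1+2/d}\rceil$ gives an expected $W_2$ error at most $4n^{-1/(2d)}$. This is the budget announced in the introduction.

**Remark 3.4.** Theorem 3.3 of [11] concerns the functional without logarithm, which is $\mathcal L(\theta)=Z(\theta)-\langle\theta\rangle$ up to a constant. The same rate holds for it. Given $\theta=\bar\theta^K$, run the sampler $K+1$ times, let $M$ be the total number of trials, and set $\hat Z=(K+1)S/M$. With $\xi=Z(\theta)/\hat Z$,

$$\mathcal L(\theta-\ln\hat Z)-\min\mathcal L=G(\theta)+\xi-1-\ln\xi\le G(\theta)+\xi+\xi^{-1}-2 .$$

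Conditionally on $\theta$, the variable $M$ is negative binomial, so $\mathbb E\,\xi=1$ and $\mathbb E[K/(M-1)]=Z(\theta)/S$. The second identity gives $\mathbb E\,\xi^{-1}\le1+1/K$. The expected error on $\mathcal L$ is therefore at most $(14n+1)/K$.

## 4 Filling the Laguerre cells

This section concerns the Gaussian case. A small dual error does not prevent empty cells: when two points are close, a tiny change of potential can hand all the mass of one cell to the other. We must control the *residual*

$$r(\theta)=n\,m(\theta)-1=n\nabla F(\theta)$$

in the maximum norm. Let

$$\Delta=\min_{i\ne j}|x_i-x_j|,\qquad\Lambda=2n\Big(2+\frac{n\sqrt{\tau(1+\tau)}}{\Delta}\Big).$$

A *round* takes an anchor $a\in\mathbb R^n$, a parameter $\lambda>0$ and a length $T$. It counts the visits to each cell, starting from $C^0=0$. For $1\le k\le T$,

$$\begin{cases}\theta^k=a-\dfrac1\lambda\Big(\dfrac{n\,C^{k-1}}k-1\Big),\\ I_k\sim m(\theta^k),\ \text{drawn by the sampler},\\ C^k=C^{k-1}+e_{I_k}.\end{cases}\tag{4.1}$$

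Its output is $a^+=a-\frac1\lambda\big(nC^T/T-1\big)$.

Given $\varepsilon\in(0,\frac12]$ and $\beta\in(0,1)$, set

$$\lambda_j=\frac{2^j\varepsilon}{2\ln n},\qquad R=1+\Big\lceil\log_2\frac\Lambda{\lambda_0}\Big\rceil,\qquad T=\Big\lceil\frac{512\,nR^2}{\varepsilon^2}\ln\frac{2nR}\beta\Big\rceil .$$

We start from $a^0=0$. For $0\le j<R$, we let $a^{j+1}$ be the output of a round with data $(a^j,\lambda_j,T)$.

A round is a form of regularised dual averaging [20]. The idea of doubling a regularisation parameter to make a gradient small comes from Allen-Zhu [1], who works in the Euclidean norm. Here a comparison principle will give the maximum norm.

When $m_i(\theta)>0$, we denote by $\nu_i(\theta)$ the measure $\rho_\theta$ conditioned on $L_i(\theta)$, and by $b_i(\theta)$ its barycentre.

**Theorem 4.1.** *With probability at least $1-\beta$, the potential $\hat\theta=a^R$ satisfies the three following properties.*

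1. *For every $i$, $\ \frac{1-\varepsilon}n\le m_i(\hat\theta)\le\frac{1+\varepsilon}n$.*
2. *On all of $\mathbb R^d$, $\ (1-\varepsilon)\rho^\star\le\rho_{\hat\theta}\le(1+\varepsilon)\rho^\star$.*
3. *$\frac1n\sum_i|b_i(\hat\theta)-b_i(\theta^\star)|^2\le\frac1n\sum_iW_2^2\big(\nu_i(\hat\theta),\nu_i(\theta^\star)\big)\le2\sigma^2\varepsilon^2$.*

*The sampler is run $RT=O\big(n\,\varepsilon^{-2}R^3\ln(nR/\beta)\big)$ times, where*

$$R=O\Big(\ln\frac n\varepsilon+\ln\Big(1+\frac{\sqrt{\tau(1+\tau)}}\Delta\Big)\Big)$$

*and the constants are universal.*

The number of runs follows from the definitions. We prove points 1 and 2 first, and then point 3.

### 4.1 Controlling the masses

**Lemma 4.2.** *Let $\theta,\theta'\in\mathbb R^n$, $\delta=\theta-\theta'$ and $J_t=\{i:\delta_i\ge t\}$. If $Z(\theta)=Z(\theta')$, then for every real $t$,*

$$\sum_{i\in J_t}m_i(\theta)\ge e^t\sum_{i\in J_t}m_i(\theta').\tag{4.2}$$

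*For arbitrary $\theta,\theta'$ and every non-decreasing function $g$,*

$$\sum_ig(\delta_i)\big(m_i(\theta)-m_i(\theta')\big)\ge0.\tag{4.3}$$

*Proof.* Let $i\in J_t$ and $y\in L_i(\theta')$. For $j\notin J_t$,

$$e^{\theta_j}p_j(y)\le e^{\delta_j}f_{\theta'}(y)<e^tf_{\theta'}(y)\le e^{\theta_i}p_i(y).$$

So $y$ lies in a cell of $\theta$ whose index is in $J_t$, and $f_\theta(y)\ge e^tf_{\theta'}(y)$. Integrating gives (4.2).

For (4.3), we may add a constant to $\theta$ and translate $g$ accordingly, so that $Z(\theta)=Z(\theta')$. The vector $g(\delta)$ is a constant plus a non-negative combination of indicators of sets $J_t$. It is thus enough to show that $\sum_{i\in J_t}(m_i(\theta)-m_i(\theta'))\ge0$ for all $t$.

For $t\ge0$, this follows from (4.2). For $t<0$, the complement of $J_t$ is empty or has the form $\{i:-\delta_i\ge t'\}$ with $t'>0$. We apply (4.2) to it, with $\theta$ and $\theta'$ exchanged. □

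**Lemma 4.3.** *For all $\theta,\theta'$, $\ \|r(\theta)-r(\theta')\|_\infty\le\Lambda\|\theta-\theta'\|_\infty$.*

*Proof.* Let $s=\operatorname{osc}(\theta'-\theta)\le2\|\theta'-\theta\|_\infty$ and $B=\sqrt{\tau(1+\tau)}/\Delta$. It suffices to prove that $|m_i(\theta')-m_i(\theta)|\le(2+nB)s$. This is clear if $s\ge1$. Otherwise, we add a constant to $\theta'$ so that $0\le\theta'-\theta\le s$.

We have $m_i(\theta)=\alpha_i\,\pi_i(L_i(\theta))$ with $\alpha_i=e^{\theta_i}/Z(\theta)\le1$, and similarly for $\theta'$. Since $Z(\theta)\le Z(\theta')\le e^sZ(\theta)$, the ratio $\alpha_i'/\alpha_i$ lies in $[e^{-s},e^s]$.

Suppose that $y$ belongs to exactly one of $L_i(\theta)$ and $L_i(\theta')$. Then, for some $j\ne i$, the number $\ln(p_i/p_j)(y)$ lies between $\theta_j-\theta_i$ and $\theta'_j-\theta'_i$, an interval of length at most $s$. Under $\pi_i$, this number is Gaussian with standard deviation $|x_i-x_j|/\sqrt{\tau(1+\tau)}$, so its density is at most $B$. Hence

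$$|m_i(\theta')-m_i(\theta)|\le\alpha'_i\,nBs+(e^s-1)\,m_i(\theta)\le(nB+2)s.\qquad\square$$

A round approximates the minimiser $\psi=\psi(a,\lambda)$ of $F(\theta)+\frac\lambda{2n}|\theta-a|^2$, which is characterised by

$$r(\psi)+\lambda(\psi-a)=0.\tag{4.4}$$

The next lemma is the usual resolvent estimate for accretive operators, in the maximum norm.

**Lemma 4.4.** *For every $\chi\in\mathbb R^n$, $\ \|r(\psi)\|_\infty\le\|r(\chi)\|_\infty+2\lambda\|a-\chi\|_\infty$.*

*Proof.* By (4.3), applied to an indicator function, some index $i$ maximising $\psi_i-\chi_i$ satisfies $r_i(\psi)\ge r_i(\chi)$. For this index, (4.4) gives

$$\lambda(\psi_i-\chi_i)=\lambda(a_i-\chi_i)-r_i(\psi)\le\lambda\|a-\chi\|_\infty+\|r(\chi)\|_\infty .$$

The minimum of $\psi-\chi$ is treated symmetrically, so the right-hand side bounds $\lambda\|\psi-\chi\|_\infty$. We conclude with $\|r(\psi)\|_\infty=\lambda\|\psi-a\|_\infty$ and the triangle inequality. □

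We now show that the adaptive counts in (4.1) satisfy a Chernoff bound, as independent draws from $m(\psi)$ would. No smoothness constant appears in it.

**Proposition 4.5.** *If $\|r(\psi)\|_\infty\le1$, then for every $\omega\in(0,1]$, the output of a round satisfies*

$$\mathbb P\big(\lambda\|a^+-\psi\|_\infty>\omega\big)\le2n\exp\Big(-\frac{\omega^2T}{8n}\Big).$$

*Proof.* Let $q=m(\psi)$, so that $q_i\le2/n$, and let $X^k=C^k-kq$. Fix $k$ and put $\xi=X^{k-1}-q$. By (4.1) and (4.4),

$$\theta^k-\psi=-\frac n{\lambda k}\,\xi,\qquad X^k=\xi+e_{I_k},\qquad a^+-\psi=-\frac n{\lambda T}X^T .$$

Let $|s|\le1$. Whatever the sign of $s$, the function $x\mapsto(e^s-1)e^{sx}$ is non-decreasing. So $(e^s-1)e^{s\xi_i}$ is a non-increasing function of $\theta^k_i-\psi_i$. Conditionally on the past, (4.3) then gives the first inequality in

$$\begin{aligned}\mathbb E\Big[\sum_ie^{sX_i^k}\,\Big|\,I_1,\dots,I_{k-1}\Big]&=\sum_ie^{s\xi_i}\big(1+(e^s-1)m_i(\theta^k)\big)\\&\le\sum_ie^{s\xi_i}\big(1+(e^s-1)q_i\big)\\&\le\sum_ie^{sX_i^{k-1}}e^{q_i(e^s-1-s)}\\&\le e^{2s^2/n}\sum_ie^{sX_i^{k-1}} .\end{aligned}$$

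Therefore $\mathbb E\sum_ie^{sX^T_i}\le ne^{2s^2T/n}$. Markov's inequality with $s=\pm\omega/4$ bounds the probability that $\|X^T\|_\infty>\omega T/n$ as claimed. □

*Proof of points 1 and 2 of Theorem 4.1.* Let $\omega=\varepsilon/(8R)$ and $\psi^j=\psi(a^j,\lambda_j)$. We call round $j$ *good* if $\lambda_j\|a^{j+1}-\psi^j\|_\infty\le\omega$.

By Lemma 1.1, we can choose $\theta^\star$ with $\|\theta^\star\|_\infty\le\frac12\ln n$. Lemma 4.4 with $\chi=\theta^\star$ gives $\|r(\psi^0)\|_\infty\le\varepsilon/2$. If round $j-1$ is good, the same lemma with $\chi=\psi^{j-1}$ gives

$$\|r(\psi^j)\|_\infty\le\|r(\psi^{j-1})\|_\infty+4\omega .$$

So, if all the rounds before round $j$ are good, then $\|r(\psi^j)\|_\infty\le\varepsilon/2+4j\omega\le1$. Conditionally on these rounds, Proposition 4.5 shows that round $j$ fails to be good with probability at most $\beta/R$.

With probability at least $1-\beta$, all rounds are therefore good. In that case, since $\lambda_{R-1}\ge\Lambda$, Lemma 4.3 yields

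$$\|r(a^R)\|_\infty\le\frac\varepsilon2+4(R-1)\omega+\frac{\Lambda\,\omega}{\lambda_{R-1}}\le\varepsilon,$$

which is point 1.

Now normalise $\theta^\star$ so that $Z(\theta^\star)=Z(\hat\theta)$, and let $\delta=\hat\theta-\theta^\star$. Inequality (4.2) with $t=\max_i\delta_i$, together with point 1, gives $e^{\max_i\delta_i}\le1+\varepsilon$. Exchanging the two potentials gives $e^{\min_i\delta_i}\ge1-\varepsilon$. Point 2 follows from (1.2). □

### 4.2 Controlling the barycentres

We use the displacement convexity of the relative entropy ([15], see also [18, Theorem 5.15]). Let $\pi=\mathcal N(z,\sigma^2I_d)$, and let $\nu,\nu'\in\mathcal P_2(\mathbb R^d)$ have finite entropy relative to $\pi$. If $(Y,Y')$ is an optimal coupling of $\nu$ and $\nu'$, then the law $\bar\nu$ of $(Y+Y')/2$ satisfies

$$\mathrm{KL}(\bar\nu\,|\,\pi)\le\frac12\mathrm{KL}(\nu\,|\,\pi)+\frac12\mathrm{KL}(\nu'\,|\,\pi)-\frac{W_2^2(\nu,\nu')}{8\sigma^2}.\tag{4.5}$$

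Related convexity inequalities are used in [4] to prove the stability of potentials. Here we apply (4.5) to each cell separately.

**Lemma 4.6.** *Let $\theta,\theta'$ have positive masses $m_i=m_i(\theta)$ and $m_i'=m_i(\theta')$. Then*

$$\sum_i\sqrt{m_im_i'}\;W_2^2\big(\nu_i(\theta),\nu_i(\theta')\big)\le4\sigma^2\sum_i\big(\sqrt{m_i}-\sqrt{m'_i}\big)^2 .$$

*Proof.* Let $\bar\theta=(\theta+\theta')/2$ and $d_i=W_2(\nu_i(\theta),\nu_i(\theta'))$. The inequalities $\theta_i-\theta_j+\ln(p_i/p_j)(y)\ge0$ are affine in $(y,\theta)$. So the midpoint of a point of $L_i(\theta)$ and a point of $L_i(\theta')$ lies in $L_i(\bar\theta)$, or on one of finitely many hyperplanes.

The measure $\nu_i(\theta)$ is $\pi_i$ conditioned on $L_i(\theta)$, so its entropy relative to $\pi_i$ is $-\ln\pi_i(L_i(\theta))$. Any probability measure carried by a set $L$ has relative entropy at least $-\ln\pi_i(L)$. Hence (4.5) gives

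$$\pi_i(L_i(\bar\theta))\ge\sqrt{\pi_i(L_i(\theta))\,\pi_i(L_i(\theta'))}\;e^{d_i^2/(8\sigma^2)}.$$

We multiply by $e^{\bar\theta_i}$ and sum over $i$. Since $f_{\bar\theta}\le\sqrt{f_\theta f_{\theta'}}$, the Cauchy-Schwarz inequality gives

$$\sum_i\sqrt{m_im'_i}\;e^{d_i^2/(8\sigma^2)}\le\frac{Z(\bar\theta)}{\sqrt{Z(\theta)Z(\theta')}}\le1 .$$

We conclude with $e^x\ge1+x$ and $1-\sum_i\sqrt{m_im_i'}=\frac12\sum_i(\sqrt{m_i}-\sqrt{m_i'})^2$. □

*Proof of point 3 of Theorem 4.1.* Apply Lemma 4.6 to $\hat\theta$ and $\theta^\star$, so that $m'_i=1/n$. Point 1 and $\varepsilon\le\frac12$ give

$$\sqrt{m_im'_i}\ge\frac1{\sqrt2\,n},\qquad\big(\sqrt{m_i}-\sqrt{m_i'}\big)^2\le\frac{\varepsilon^2}{n(1+1/\sqrt2)^2}.$$

As $4\sqrt2/(1+1/\sqrt2)^2<2$, the second inequality of point 3 follows. The first one holds because $W_2$ dominates the distance between barycentres. □

The next cloud can now be computed by sampling.

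**Corollary 4.7.** *Fix $\hat\theta$ satisfying the conclusions of Theorem 4.1, and let $\ell=\lceil d/\varepsilon^2\rceil$. Run the sampler at $\hat\theta$ until every cell has received $\ell$ points, and let $\hat b_i$ be the mean of the first $\ell$ points in cell $i$. This takes $O(n(\ell+\ln n))$ runs on average, and*

$$\mathbb E\Big[\frac1n\sum_i|\hat b_i-b_i(\theta^\star)|^2\Big]\le3\sigma^2\varepsilon^2 .$$

*Proof.* The points kept in cell $i$ are independent with law $\nu_i(\hat\theta)$. By the Brascamp-Lieb inequality [2], a Gaussian of covariance $\sigma^2I_d$ conditioned on a convex set has covariance at most $\sigma^2I_d$. Thus $\hat b_i$ has mean $b_i(\hat\theta)$ and total variance at most $\sigma^2d/\ell\le\sigma^2\varepsilon^2$. Adding the bias from point 3 gives the error bound.

Let $N_i$ be the number of points in cell $i$ after $t$ runs. Since $m_i(\hat\theta)\ge\frac1{2n}$,

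$$\mathbb P\big(\min_iN_i<\ell\big)\le\sum_i2^\ell\,\mathbb E\,2^{-N_i}\le n\,2^\ell e^{-t/(4n)} .$$

Summing the minimum of this bound and $1$ over $t$ gives the mean number of runs. □

## 5 Bounding the cost from below

### 5.1 The case of arbitrary densities

Scheme (3.1) accesses the problem through two kinds of *calls*: drawing a point from one density $p_i$, and evaluating one density at one point. By Proposition 2.1 and Theorem 3.1, it reaches $\mathbb E\,G\le\varepsilon$ with

$$O\big(n^2\ln n+n^2/\varepsilon\big)$$

calls on average. The next theorem shows that the term $n^2/\varepsilon$ is necessary. Algorithms may be randomised and may choose their calls adaptively.

**Theorem 5.1.** *Let $n\ge16$ and $0<\varepsilon\le1/2000$. There is a finite set $\mathcal Y$ with the following property. If an algorithm returns $\hat\theta$ with $\mathbb E\,G(\hat\theta)\le\varepsilon$ for every family of $n$ densities on $\mathcal Y$, then for some family it makes more than $10^{-7}n^2/\varepsilon$ calls on average.*

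*Proof.* We use Assouad's method (see [17, Chapter 2]). Suppose that the algorithm makes at most $T=10^{-7}n^2/\varepsilon$ calls on average for every family.

*Step 1: a random family.* Let $\alpha=\sqrt{500\varepsilon}\le\frac12$ and $J=\lfloor n/4\rfloor\ge n/5$. Draw $s$ uniformly in $\{-1,1\}^J$ and set

$$v_{2l-1}=\frac8n(1+\alpha s_l),\qquad v_{2l}=\frac8n(1-\alpha s_l),\qquad1\le l\le J .$$

These numbers lie in $[\frac4n,\frac34]$. Let $\mathcal Y=\{0,\dots,n\}\times\{1,\dots,M\}$, with the counting measure. Given $s$, draw independent bits $B_{i,u}$ of mean $v_i$, for $i\le2J$ and $u\le M$. For $i>2J$, set $B_{i,u}=0$. Let $p_i$ be uniform on the $M$ points $(iB_{i,u},u)$.

Any call to $p_i$ can be answered by reading one bit $B_{i,u}$. For a draw, $u$ is chosen uniformly. For an evaluation, $u$ is the second coordinate of the requested point.

Let $\bar v_i=\frac1M\sum_uB_{i,u}$ for $i\le2J$, and $\bar v_i=\frac1{n-2J}\le\frac2n$ for $i>2J$. We choose $M$, depending only on $n$ and $\varepsilon$, so large that the event

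$$\mathcal A=\big\{|\bar v_i-v_i|\le4\alpha/n\ \text{ for all }i\le2J\big\}$$

has probability at least $7/8$. On $\mathcal A$, we have $\bar v_i\ge2/n$ for $i\le2J$.

*Step 2: the optimal potential encodes the signs.* For $1\le i\le2J$, only $p_i$ charges the row $\{i\}\times\{1,\dots,M\}$, and it gives this row the mass $\bar v_i$. On row $0$, we have $f_\theta\ge\frac1M\max_{i>2J}e^{\theta_i}$. Hence

$$Z(\theta)\ge\sum_{i=1}^n\bar v_ie^{\theta_i}.$$

By the arithmetic-geometric mean inequality, $\ln\sum_i\bar v_ie^{\theta_i}-\langle\theta\rangle$ is minimal at $\theta=-\ln\bar v$. On $\mathcal A$, the coordinates $i>2J$ of this vector are equal and are the largest ones, so the lower bound on $Z$ is an equality there. Thus $\theta^\star=-\ln\bar v$ on $\mathcal A$, and

$$s_l\,(\theta^\star_{2l}-\theta^\star_{2l-1})\ge\ln\frac{1+\alpha/2}{1-\alpha/2}\ge\alpha .$$

Let $\hat s_l$ be the sign of $\hat\theta_{2l}-\hat\theta_{2l-1}$, with $\hat s_l=1$ in case of equality. Let $N$ be the number of indices $l$ such that $\hat s_l\ne s_l$. Add a constant to $\delta=\hat\theta-\theta^\star$ so that $\langle e^\delta\rangle=1$. On $\mathcal A$, each wrong sign forces $\max(|\delta_{2l-1}|,|\delta_{2l}|)\ge\alpha/2$. By (1.6) and the inequality $e^x-1-x\ge\frac13\min(x^2,1)$,

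$$G(\hat\theta)\ge\langle e^\delta-1-\delta\rangle\ge\frac{\alpha^2N}{12\,n}\qquad\text{on }\mathcal A.\tag{5.1}$$

*Step 3: many signs are wrong.* Let $\Pi_s$ be the law, given $s$, of the whole record of the computation: its random choices, the positions read and the bits found there. Let $s^{(l)}$ be $s$ with its $l$-th sign changed. Let $T_l$ be the number of calls to $p_{2l-1}$ or $p_{2l}$.

Given $s$, a bit read for the first time is independent of the past, and a bit read again carries no new information. Changing $s_l$ affects only the bits with $i\in\{2l-1,2l\}$. For such a bit, the relative entropy between the two possible laws, of means $v$ and $v'$, is at most

$$\frac{(v-v')^2}{v'(1-v')}\le\frac{256\,\alpha^2}n .$$

The chain rule gives $\mathrm{KL}(\Pi_s\,|\,\Pi_{s^{(l)}})\le256\,\alpha^2\,\mathbb E[T_l\,|\,s]/n$, and we have $\sum_l\mathbb E[T_l\,|\,s]\le T$. By the inequalities of Pinsker and Jensen, the total variation distance between $\Pi_s$ and $\Pi_{s^{(l)}}$, averaged over $s$ and $l$, is at most

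$$\sqrt{\frac{128\,\alpha^2T}{nJ}}\le\sqrt{\frac{640\,\alpha^2T}{n^2}}<\frac12 .$$

A test between two equally likely laws at total variation distance $t$ errs with probability at least $(1-t)/2$. Hence $\mathbb E\,N\ge J/4$. Since $N\le J$, it follows that $\mathbb E[N\mathbf 1_{\mathcal A}]\ge J/8\ge n/40$.

By (5.1), the error averaged over the random family is at least $\alpha^2/480>\varepsilon$. Some family therefore has $\mathbb E\,G(\hat\theta)>\varepsilon$, which is a contradiction. □

### 5.2 Limitations

For $n\ge16$ and $\varepsilon\le\min(1/2000,1/\ln n)$, Theorems 3.1 and 5.1 show that the optimal number of calls is of order $n^2/\varepsilon$. The lower bound concerns arbitrary densities. It does not exclude a faster method that exploits the Gaussian form (1.1).

We do not claim that the logarithmic factors of Theorem 4.1 are optimal. Both schemes need exact draws from the $p_i$ and their normalised values, which are explicit in the Gaussian case. Costs are counted in exact real arithmetic. Finally, our results concern a single step. The error made by replacing $\rho^\star$ with $n$ points, and its propagation along the flow, are studied in [6].

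## 6 Conclusion

Keeping the logarithm in the dual of a JKO step, and sampling exactly from the current measure, gives bounded stochastic gradients at an expected cost of $O(nd)$ operations each. The convergence theorem of [11] then becomes a bound of order $n/k$, uniform in the dimension, the time step and the cloud. The same sampler fills all the Laguerre cells with a nearly linear number of samples and gives accurate barycentres. It remains to decide whether the logarithm of the separation can be removed from Theorem 4.1, and whether the convergence results of [6] along the flow hold without their separation assumption.

## Bibliography

[1] Zeyuan Allen-Zhu. "How to make the gradients small stochastically: even faster convex and nonconvex SGD". In: *Advances in Neural Information Processing Systems* 31 (2018).

[2] Herm Jan Brascamp and Elliott H. Lieb. "On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation". In: *Journal of Functional Analysis* 22.4 (1976), pp. 366–389.

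[3] Chenguang Dai and Jun S. Liu. *The Wang-Landau Algorithm as Stochastic Optimization and Its Acceleration*. 2019. arXiv: 1907.11985.

[4] Alex Delalande and Quentin Mérigot. *Quantitative Stability of Optimal Transport Maps under Variations of the Target Measure*. 2021. arXiv: 2103.05934.

[5] Gersende Fort, Benjamin Jourdain, Estelle Kuhn, Tony Lelièvre, and Gabriel Stoltz. *Convergence of the Wang-Landau algorithm*. 2012. arXiv: 1207.6880.

[6] Thomas O. Gallouët, Quentin Giton, and Ziad Kobeissi. *Iterating semi-discrete JKO steps by stochastic approximation*. 2026. arXiv: 2612.26235.

[7] Yuan Gao, Christian Kroer, and Alex Peysakhovich. *Online Market Equilibrium with Application to Fair Division*. 2021. arXiv: 2103.12936.

[8] Ferdinand Genans. *Fast and Large-Scale Unbalanced Optimal Transport via its Semi-Dual and Adaptive Gradient Methods*. 2026. arXiv: 2602.10697.

[9] Ferdinand Genans, Antoine Godichon-Baggioni, François-Xavier Vialard, and Olivier Wintenberger. *Stochastic Optimization in Semi-Discrete Optimal Transport: Convergence Analysis and Minimax Rate*. 2025. arXiv: 2510.25287.

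[10] Aude Genevay, Marco Cuturi, Gabriel Peyré, and Francis Bach. *Stochastic Optimization for Large-scale Optimal Transport*. 2016. arXiv: 1605.08527.

[11] Quentin Giton. *M2 Internship Report: Continuous Normalising Flow*. Université Paris-Saclay, 2024.

[12] Richard Jordan, David Kinderlehrer, and Felix Otto. "The variational formulation of the Fokker–Planck equation". In: *SIAM Journal on Mathematical Analysis* 29.1 (1998), pp. 1–17.

[13] Richard M. Karp, Michael Luby, and Neal Madras. "Monte-Carlo approximation algorithms for enumeration problems". In: *Journal of Algorithms* 10.3 (1989), pp. 429–448.

[14] Hugo Leclerc, Quentin Mérigot, Filippo Santambrogio, and Federico Stra. *Lagrangian discretization of crowd motion and linear diffusion*. 2019. arXiv: 1905.08507.

[15] Robert J. McCann. "A convexity principle for interacting gases". In: *Advances in Mathematics* 128.1 (1997), pp. 153–179.

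[16] Alireza Mousavi-Hosseini, Stephen Y. Zhang, Michal Klein, and Marco Cuturi. *Flow Matching with Semidiscrete Couplings*. 2025. arXiv: 2509.25519.

[17] Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] Cédric Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.

[19] Fugao Wang and David P. Landau. "Efficient, multiple-range random walk algorithm to calculate the density of states". In: *Physical Review Letters* 86.10 (2001), pp. 2050–2053.

[20] Lin Xiao. "Dual averaging methods for regularized stochastic learning and online optimization". In: *Journal of Machine Learning Research* 11 (2010), pp. 2543–2596.

[21] Chen Xu, Xiuyuan Cheng, and Yao Xie. "Normalizing flow neural networks by JKO scheme". In: *Advances in Neural Information Processing Systems* 36 (2023).
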